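\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\rs{\rightsquigarrow}
\def\pr{\textnormal{pr}}
\def\cov{\textnormal{cov}}
\def\var{\textnormal{var}}
\def\mM{\mathcal M}
\def\mC{\mathcal C}
\def\mI{\mathcal I}
\def\mL{\mathcal L}
\def\mR{\mathcal R}
\def\tF{\tilde F}
\def\tV{\tilde V}
\def\tM{\tilde{\mathcal M}}

\begin{document}

\title{\bf Rerandomization in nested and crossed designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split-plot, strip-plot and two-sided marketplace experiments assign different factors to different kinds of units. Rerandomization is known to preserve or improve asymptotic efficiency in several designs where these units are nested. The proofs use the joint normality of the estimator and the covariate imbalance, which can fail once two factors are crossed. We develop a design-based theory that allows arbitrary nesting and crossing of finitely many stratified randomizations. Suppose that the acceptance region is convex and is symmetric in the imbalance of each analysis-of-variance stratum separately. We prove that rerandomization then does not increase the asymptotic risk of the Horvitz--Thompson estimator under any convex loss of at most quadratic growth. This holds uniformly over all potential outcomes, provided that the covariates have vanishing leverage. The separation of strata is essential. In crossed $2^K$ designs we determine exactly which sets of contrasts give a harmless Mahalanobis criterion. Every other set, including the total-effect contrast of a two-sided experiment, can cause bias of arbitrarily many standard errors. We also give conditions under which conventional confidence intervals remain valid, and show that in crossed designs stringent rerandomization is at least as efficient as the best linear adjustment for the same imbalance and can be more efficient by an unbounded factor.
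\end{abstract}

\section{Introduction}

Experiments often randomize several kinds of units \citep{Yates1935}. In a split-plot design the kinds are nested: one factor goes to whole plots and another to the subplots inside them. In a strip-plot design they are crossed: one factor goes to the rows of a field and another to its columns. \citet{Nelder1965} and \citet{Bailey1983} described the general combinations of nesting and crossing and their decomposition into {\it strata}. Crossed designs have returned in online marketplaces, where buyers and sellers are randomized independently and outcomes are recorded for pairs \citep{Johari2022,Bajari2023}.

\citet{ZhaoDing2022} developed large-sample design-based inference for split-plot designs. \citet{Alqallaf2019} studied variance estimation in strip-plot designs. \citet{Tian2026} studied regression and covariate adjustment in two-sided designs, and proved a central limit theorem for statistics with linear and bilinear parts. Normality is not automatic in crossed designs. Averages over two-way arrays can converge to sums of products of normal variables, even when the entries are bounded \citep{Menzel2021}.

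Rerandomization discards assignments until the covariates are well balanced \citep{Morgan2012}. Its main justification is that, in large samples, it cannot hurt. This has been established one design at a time: for completely randomized experiments \citep{Li2018}, factorial experiments \citep{Li2020f}, stratified experiments \citep{Wang2023}, cluster experiments \citep{Lu2023}, and split-plot experiments \citep{Shi2022}. \citet{Yuan2026} recently studied rerandomization under interference. Rerandomization can increase the variance in small samples \citep[e.g.,][]{WangLi2024}, so the guarantee is necessarily asymptotic.

The work closest to ours is \citet{Shi2022}, who treated two kinds of randomized units. Like their predecessors, they showed that the estimator and the covariate contrasts are jointly normal, and then conditioned a normal vector on an ellipsoid. Neither step is available for crossed factors. The limits are polynomials in normal variables, and the Mahalanobis criterion selects a nonconvex set of those variables. To our knowledge, it was not known whether rerandomization is safe in such designs.

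We answer this question for a class of designs that contains the five above, as well as split-split-plot, strip-plot and multi-sided designs, with unequal sizes and missing cells allowed. The answer depends on how balance is measured. If imbalance is measured stratum by stratum, rerandomization asymptotically does no harm in the convex order, with no condition on the potential outcomes (Theorem~\ref{thm:main}). If strata are pooled, it can fail badly. In crossed $2^K$ designs, the Mahalanobis criterion built from a set of contrasts either separates the strata or can multiply the mean squared error by a factor of order $\log(1/\alpha)$, where $\alpha$ is the acceptance rate (Theorem~\ref{thm:iff}). For a normal estimator, this is the order of damage done by deliberately choosing the worst assignments.

We then turn to the analysis stage. Theorem~\ref{thm:ci} gives valid confidence intervals, using a correlation inequality for nonconvex sets. \citet{LiDing2020} and \citet{Shi2022} found that stringent rerandomization and optimal linear adjustment give the same precision. Theorem~\ref{thm:adj} and Section~\ref{sec:ex} show that only one half of this equivalence survives crossing: rerandomization is never worse, and it can be far better.

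Our approximation argument combines the coupling of \citet{Hajek1960} with the invariance principle of \citet{Rotar1979} and \citet{Mossel2010}. The device of leaving the few influential variables unreplaced is also familiar from work on that principle. The main observation is that the limiting problem is convex in each randomization separately, although not jointly. An inequality of \citet{Harge2004} can therefore be applied to one randomization at a time.

Throughout, $\mI(\cdot)$ is the indicator function, $\|\cdot\|$ is the Euclidean norm of a vector or array, and $\|F\|_p=(E\|F\|^p)^{1/p}$. Matrix inequalities refer to the positive semi-definite order. We write $\rs$ for convergence in distribution, $\Phi$ and $\phi$ for the standard normal distribution function and density, and $z_\alpha=\Phi^{-1}(\alpha)$. Unconditional moments refer to the design without rerandomization.

\section{Multi-stratum designs}\label{sec:setup}

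Consider $N$ units, indexed by $\omega$, and a finite set $\mathcal T$ of treatments. Unit $\omega$ has fixed covariates $x_\omega\in\mathbb R^L$ and fixed potential outcomes $Y_\omega(z)$ for $z\in\mathcal T$. It receives treatment $Z_\omega$, with $p_\omega(z)=\pr(Z_\omega=z)>0$. The population means and their Horvitz--Thompson estimators are
$$
\bar Y(z)=N^{-1}\sum_\omega Y_\omega(z),\qquad
\hat Y(z)=N^{-1}\sum_\omega \frac{\mI(Z_\omega=z)}{p_\omega(z)}Y_\omega(z).
$$
For a contrast matrix $G$, we estimate $\tau=G\bar Y$ by $\hat\tau=G\hat Y$. Define $\hat x(z)$ from the covariates in the same way.

The treatments are generated by $K$ independent {\it randomizations}. Each acts on its own set of {\it plots}, such as whole plots, rows or sellers. For a constant $c\in(0,1)$, each has the following form.
\begin{itemize}
\item[(I)] The plots are divided into blocks. Independently in each block, the plots are completely randomized to one or more levels, and each level receives a prespecified fraction, at least $c$, of the block.
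\item[(II)] Plot $i$ may also be randomized internally. This is described by a random vector $\epsilon_i$ of any dimension, with $E\epsilon_i=0$, $\cov(\epsilon_i)=I$, and $\|a^\T\epsilon_i\|_4\le \|a\|/c$ for all $a$. The $\epsilon_i$'s are independent of each other and of the levels.
\end{itemize}
Let $e_i$ be the vector of level indicators of plot $i$. Let $\xi_k$ stack the vectors $(e_i-Ee_i,\ e_i\otimes\epsilon_i)$ over the plots of randomization $k$. A function of $\xi=(\xi_1,\ldots,\xi_K)$ is {\it multi-affine} if it is affine in each $\xi_k$ when the others are fixed. We assume the following throughout.

\begin{condition}\label{cond:design}
Every indicator $\mI(Z_\omega=z)$ is a multi-affine function of $\xi$.
\end{condition}

Under Condition~\ref{cond:design}, $\hat\tau$ and $\hat x(z)$ are multi-affine. Two families of designs satisfy it.

{\it Nested designs have $K=1$.} Complete, stratified and cluster randomizations use only (I). In a possibly nonuniform split-plot design, the plots are the whole plots, and $\epsilon_i$ is the standardized vector of subplot assignment indicators. By Lemma~\ref{lem:mom}, the standardized version of any $\xi_k$ satisfies (II) with a smaller $c$. Nesting can therefore be repeated to any fixed depth.

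{\it Crossed designs have $K\ge2$.} Suppose that each unit lies in one plot of each randomization, and that its treatment is a function of the levels of these $K$ plots. Then Condition~\ref{cond:design} holds. The function may vary with the unit, and a cell may contain any number of units, including none. Each randomization may itself be a nested design.

Let $\mR_k$ be the range of $\cov(\xi_k)$. A multi-affine statistic $F$ has a unique expansion
\begin{equation}\label{eq:strata}
F=\sum_{S\subset\{1,\ldots,K\}}F_S,\qquad F_S=A_S\Big(\bigotimes_{k\in S}\xi_k\Big),
\end{equation}
in which the rows of $A_S$ lie in $\bigotimes_{k\in S}\mR_k$. The components are uncorrelated, and $F_\emptyset=EF$. We call $F_S$ the component of $F$ in {\it stratum} $S$, in the analysis-of-variance sense of the word. Through \eqref{eq:strata} we also regard $F$ as a polynomial that can be evaluated at other arguments. The {\it leverage} of a plot on $F$ is the sum of the squared coefficients of all monomials that contain one of its coordinates. Let $\lambda(F)$ be the largest leverage of any plot.

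Our main example is the {\it crossed $2^K$ design}. Randomization $k$ assigns a fraction $p_k(1)$ of its $n_k$ plots to level $1$ and a fraction $p_k(0)$ to level $0$. There is one unit in each cell $(i_1,\ldots,i_K)$, and its treatment $z\in\{0,1\}^K$ lists the levels of its plots. The case $K=2$ is the strip-plot or two-sided design. The factorial contrasts
\begin{equation}\label{eq:gS}
g_S(z)=\prod_{k\in S}(2z_k-1)\prod_{k\notin S}p_k(z_k)\qquad(S\ne\emptyset)
\end{equation}
form a basis of all contrasts, and $g_S^\T\hat x$ lies entirely in stratum $S$.

\section{Rerandomization in multi-stratum designs}

\subsection{Rerandomization schemes}

\begin{definition}\label{def:scheme}
Let $V=(V_S)_{S\neq\emptyset}\in\mathbb R^m$ be a statistic with $\cov(V)=I_m$, whose possibly empty subvector $V_S$ lies in stratum $S$. Let $\mC\subset\mathbb R^m$ be a closed convex set that contains the ball of radius $\rho\in(0,1]$ around the origin and is invariant under a change of sign of any one subvector. A {\it stratum-wise scheme} accepts an assignment if and only if the event $\mM=\{V\in\mC\}$ occurs.
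\end{definition}

To construct such a scheme, choose covariate contrasts, split them by \eqref{eq:strata}, and standardize each component. One may then require $\sum_S\|V_S\|^2\le d$, or $\|V_S\|^2\le d_S$ for every $S$. The chosen contrasts are linear in $V$, so the first rule also bounds their ordinary Mahalanobis distance by $d$.

When $K=1$ there is a single stratum, and every symmetric convex criterion is stratum-wise. This includes the Horvitz--Thompson scheme of \citet{Shi2022}. In their notation, whole plot $w$ has leverage of order $W^{-1}\{\|\alpha_w\bar x_w-\bar x\|^2+M_w^{-1}\textnormal{tr}(S_{w,xx})\}$, so their regularity conditions imply $\lambda(V)\to0$.

In the crossed $2^K$ design, let $V_S$ be the standardized version of $g_S^\T\hat x$. Form the matrix of analysis-of-variance effects of the covariates for the factors in $S$. Up to constants, the leverage of a plot on $V_S$ is the sum of the hat values of the cells that involve the plot. For a plot of randomization $k$, this is $O(1/n_k)$ when the hat values are comparable.

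\subsection{Asymptotic distribution and efficiency}

Let $F\in\mathbb R^h$ be multi-affine with $EF=0$ and $\|F\|_2\le1$. The case of interest is a standardized version of $\hat\tau-\tau$. Let $\mL$ be the class of functions $\ell:\mathbb R^h\to\mathbb R$ with
$$
|\ell(u)-\ell(v)|\le(1+\|u\|+\|v\|)\|u-v\|.
$$
Every convex function of at most quadratic growth is a multiple of a member of $\mL$. Define
$$
\delta(\lambda)=C_0\,\rho^{-2Km-1}\lambda^{1/72},
$$
where $C_0$ is a sufficiently large constant that depends only on $(K,c,m,h)$. We have not optimized the exponents. What matters is that $\delta(\lambda)\to0$ as $\lambda\to0$, at a rate that does not involve the outcomes, the block sizes or the pattern of crossing.

Let $\zeta_1,\ldots,\zeta_K$ be independent, with $\zeta_k\sim\mathcal N\{0,\cov(\xi_k)\}$.

\begin{theorem}\label{thm:dist}
Consider a stratum-wise scheme, and let $\lambda=\max\{\lambda(F),\lambda(V)\}$. If $\delta(\lambda)\le1$, then for every $\ell\in\mL$,
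$$
\big|E\ell(F)-E\ell\{F(\zeta)\}\big|+
\big|E\{\ell(F)\mid\mM\}-E[\ell\{F(\zeta)\}\mid V(\zeta)\in\mC]\big|\le\delta(\lambda).
$$
\end{theorem}

For $K=1$ and a Mahalanobis criterion, the approximating law is the familiar sum of a normal and a truncated normal vector. For $K\ge2$ it is the law of one Gaussian polynomial conditioned on others. The conditioning set can be nonconvex, as is $\{(a,b):|ab|\le1\}$, and the part of $F$ that is uncorrelated with $V$ need not be independent of $V$. Nevertheless, the following theorem holds. It is our main result.

\begin{theorem}\label{thm:main}
Consider a stratum-wise scheme with $\delta=\delta\{\lambda(V)\}\le1$. For every multi-affine $F$ with $EF=0$ and $\|F\|_2\le1$, and every convex $\ell\in\mL$,
$$
E\{\ell(F)\mid\mM\}\le E\ell(F)+\delta.
$$
\end{theorem}

Theorem~\ref{thm:main} does not restrict $\lambda(F)$. The outcomes may have outliers, the strata may contribute variances of different orders, and the estimator need not have a limiting distribution. Its only condition concerns the covariates, which are known at the design stage. Taking $h=1$ with $\ell(u)=u^2$ and $\ell(u)=\pm u$ gives the following.

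\begin{corollary}\label{cor:mse}
Under the conditions of Theorem~\ref{thm:main} with $h=1$, for all potential outcomes, all contrast matrices and all vectors $a$,
$$
E\{(\hat\tau-\tau)(\hat\tau-\tau)^\T\mid\mM\}\le(1+\delta)\cov(\hat\tau),\qquad
|E(a^\T\hat\tau\mid\mM)-a^\T\tau|\le\delta\,\var(a^\T\hat\tau)^{1/2}.
$$
\end{corollary}

Some condition on leverage is needed. With four plots, two at each level, exactly balancing the covariate $(1,1,-1,-1)$ multiplies the variance for the outcome $(1,-1,1,-1)$ by $3/2$. Also, \citet{Li2020f} and \citet{Shi2022} compared estimators by peakedness, that is, by the probabilities of symmetric convex sets. Section~\ref{sec:peak} shows that rerandomization need not improve peakedness in a strip-plot design. The convexity of $\ell$ therefore cannot be replaced by symmetric quasi-convexity.

\subsection{Schemes that pool strata}

A natural practice is to balance the covariates for the contrasts of primary interest. Consider the crossed $2^K$ design with $K\ge2$, fixed allocation fractions, and $\min_kn_k\to\infty$. Let $\Gamma$ be a nonzero linear space of contrasts. Stack $g^\T\hat x$ over a basis of $\Gamma$ to form $\hat\tau_x$, and define
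$$
\textsc{M}_\Gamma=\hat\tau_x^\T\cov(\hat\tau_x)^{-1}\hat\tau_x,\qquad \mM_\Gamma=\{\textsc{M}_\Gamma\le d\}.
$$
These do not depend on the basis. By the leverage of the scheme we mean that of $\cov(\hat\tau_x)^{-1/2}\hat\tau_x$.

\begin{theorem}\label{thm:iff}
\textup{(i)} If $\Gamma$ is spanned by some of the contrasts \eqref{eq:gS}, then $\mM_\Gamma$ is a stratum-wise scheme for all covariates and all $d>0$. Theorem~\ref{thm:main} and Corollary~\ref{cor:mse} apply to it.

\textup{(ii)} Otherwise, there are a constant $\theta\neq0$ and a factorial contrast $g$ with the following property. For every $\alpha\in(0,1/2)$ and $\eta>0$, there exist a fixed number of bounded covariates, a threshold $d$, and bounded outcomes with no treatment effect, such that the leverage tends to zero, $\pr(\mM_\Gamma)\to\alpha$, and $F=g^\T\hat Y/\var(g^\T\hat Y)^{1/2}$ satisfies
$$
\Big|\lim E(F\mid\mM_\Gamma)+\theta\frac{\phi(z_\alpha)}{\alpha}\Big|\le\eta,\qquad
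\Big|\lim E(F^2\mid\mM_\Gamma)-1-\theta^2\frac{|z_\alpha|\phi(z_\alpha)}{\alpha}\Big|\le\eta.
$$
\end{theorem}

Thus the Mahalanobis criterion is harmless for all covariates of vanishing leverage and all outcomes if and only if $\Gamma$ is spanned by factorial contrasts. In the other case, harm is possible at every acceptance rate below one half. The inflation of the mean squared error grows like $2\theta^2\log(1/\alpha)$ as $\alpha\to0$. For comparison, no event of probability $\alpha$ raises the second moment of a standard normal variable above $\{2+o(1)\}\log(1/\alpha)$.

In a strip-plot design it is safe to balance all three contrasts, as \citet{Shi2022} do for split-plot designs. It is unsafe to balance only the total effect $\hat x(11)-\hat x(00)$, or only a simple effect. If the columns are unequally allocated, it is also unsafe to balance only the equally weighted main effect of the row factor. In that case the proof shows that the bias can fall on the column main effect, whose estimator is an ordinary difference in means.

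\subsection{Confidence intervals}

Consider a sequence of stratum-wise schemes with $(K,c,m,\rho)$ fixed and $\lambda(V)\to0$. Let $\tau$ be scalar, $\sigma^2=\var(\hat\tau)$, and $F=(\hat\tau-\tau)/\sigma$. We ask whether an analysis that is valid without rerandomization remains valid with it.

\begin{condition}\label{cond:wald}
Without rerandomization, $F\rs\mathcal N(0,1)$, and the standard error $\hat\sigma$ satisfies $\pr\{\hat\sigma\ge(1-\eta)\sigma\}\to1$ for every $\eta>0$.
\end{condition}

Condition~\ref{cond:wald} does not require $V$ to be asymptotically normal.

\begin{theorem}\label{thm:ci}
Assume Condition~\ref{cond:wald}. Let $0<\beta<1/2$ and $z=z_{1-\beta/2}$.
\begin{itemize}
\item[\textup{(i)}] With $\kappa=2\phi(z)/\beta$, we have $\liminf\pr(|\hat\tau-\tau|\le\kappa\hat\sigma\mid\mM)\ge1-\beta$.
\item[\textup{(ii)}] Suppose further that $\lambda(F)\to0$ and that, for some labeling of the randomizations, either \textup{(a)} $\var(F_{\{1\}}+F_{\{2\}})\to1$ or \textup{(b)} $\var(\sum_{S\ni1}F_S)\to1$. Then $\liminf\pr(|\hat\tau-\tau|\le z\hat\sigma\mid\mM)\ge1-\beta$.
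\end{itemize}
\end{theorem}

For $95\%$ coverage, part (i) replaces $1.96$ by $2.34$ and applies to every design. Part (ii) requires no change to the usual interval. In a strip-plot design, case (a) is the usual regime in which row and column variation dominate, and case (b) includes the interaction under additive effects. Case (b) holds automatically when $K=1$.

\section{Covariate adjustment under rerandomization}

The projection estimator of \citet{Shi2022} subtracts from $\hat\tau$ its linear projection on the imbalance. With known coefficients, its standardized error is $F-\cov(F,V)V$. This has variance $1-R^2$, where $R^2=\|\cov(F,V)\|^2$. It is multi-affine, so by Theorem~\ref{thm:main} a stratum-wise scheme does not harm the projection estimator either.

Rerandomization in fact competes with a larger class of adjustments, in which the coefficient of $V_S$ may depend on the randomizations outside $S$. Let $\mathcal H$ be the set of $H=(H_S)_{S\ne\emptyset}\in\mathbb R^m$ such that $H_S$ has the dimension of $V_S$ and is a multi-affine function of $(\xi_k)_{k\notin S}$.

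\begin{theorem}\label{thm:adj}
Consider a stratum-wise scheme with $\mC\subset\{v:\|v\|^2\le d\}$ and $\delta=\delta\{\lambda(V)\}\le1$. For every scalar multi-affine $F$ with mean zero and variance one,
$$
E(F^2\mid\mM)^{1/2}\le(1+\delta)\inf_{H\in\mathcal H}\big\{\|F-H^\T V\|_2+d^{1/2}\|H\|_2\big\}
\le(1+\delta)\big\{(1-R^2)^{1/2}+d^{1/2}R\big\}.
$$
\end{theorem}

Let the leverage and then $d$ tend to zero. The unadjusted estimator is then at least as precise as the projection estimator without rerandomization. When $K=1$, the class $\mathcal H$ contains only constants. When $K\ge2$, its dimension grows with the numbers of plots. In a strip-plot design, for example, balancing centered row covariates $x_i$ removes every outcome component $x_i^\T b_j(z)$, with a separate slope $b_j(z)$ for each column and treatment. None of these slopes has to be estimated.

\section{Examples}\label{sec:ex}

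For randomization $k$ of a crossed $2^K$ design and $1\le j<n_k$, define
\begin{equation}\label{eq:cos}
u_{kj}(i)=\{2(n_k-1)/n_k\}^{1/2}\cos\{\pi j(i-1/2)/n_k\}\qquad(i=1,\ldots,n_k).
\end{equation}
These vectors are bounded, centered and orthogonal. Let $D_{kj}$ be $\{n_kp_k(0)p_k(1)\}^{1/2}$ times the difference between the means of $u_{kj}$ at levels $1$ and $0$. The $D_{kj}$'s are uncorrelated with variance one. By the finite population central limit theorem \citep{LiDing2017}, any fixed number of them converge jointly to independent standard normal variables.

The examples below use an $n\times n$ strip-plot design with equal allocation and no treatment effect. We write $u_j=u_{1j}=u_{2j}$, $a_j=D_{1j}$ and $b_j=D_{2j}$, and state the limits as $n\to\infty$.

\subsection{Bias from balancing the total effect}

Let cell $(i,i')$ have covariates $x_l=u_l(i)+u_l(i')$ for $l=1,\ldots,L$, and outcome $\sum_lx_l^2$. The Mahalanobis distance for $\hat x(11)-\hat x(00)$ is $\textsc{M}=\sum_l(a_l+b_l)^2/2$. The standardized interaction estimator is
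$$
F=L^{-1/2}\sum_{l=1}^La_lb_l=\frac{\textsc{M}-\textsc{M}'}{2L^{1/2}},\qquad \textsc{M}'=\sum_{l=1}^L(a_l-b_l)^2/2.
$$
In the limit, $\textsc{M}$ and $\textsc{M}'$ are independent $\chi^2_L$ variables. As $d\to0$, the bias tends to $-L^{1/2}/2$ standard errors, and the mean squared error is multiplied by $(L+2)/4$. With $L=10$ and acceptance rate $0.001$, we have $d<1.48$. The bias then exceeds $1.3$ standard errors in absolute value, and the mean squared error is multiplied by more than $2.3$.

\subsection{Failure of peakedness}\label{sec:peak}

Take the covariate $u_2(i)+u_1(i')+u_3(i)u_3(i')$ and balance all three contrasts. The scheme is stratum-wise, with
\begin{equation}\label{eq:exM}
\mM=\{a_2^2+b_1^2+a_3^2b_3^2\le d\}.
\end{equation}
For the outcome $u_1(i)\{u_1(i')+tn^{-1/2}\}$ with $t>d^{1/2}$, the estimator $\hat Y(11)-\hat Y(01)$ is proportional to $a_1(b_1+t)$. Without rerandomization, this product lies in $[-\eta,\eta]$ with probability of order $\eta\log(1/\eta)$ as $\eta\to0$. Under $\mM$, $a_1$ remains standard normal and independent of $b_1$, while $b_1+t\ge t-d^{1/2}$. The probability is then $O(\eta)$. Rerandomization therefore lowers the probability of all sufficiently short symmetric intervals.

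\subsection{Rerandomization and projection are not equivalent}

Keep the scheme \eqref{eq:exM} and take the outcome $u_2(i)u_4(i')$. The standardized interaction estimator is $F=a_2b_4$. Here $R=0$, so projection gains nothing, whereas $E(F^2\mid\mM)\le d$.

Projection can also do harm after rerandomization, in contrast to \citet[][Theorem 5]{Shi2022}. Choose a covariate with $V=(a_1,b_3,J_+)$, where $J_\pm=(a_1b_1\pm a_2b_2)/2^{1/2}$. Then $E(J_+J_-)=0$ and $E(J_+J_-\|V\|^2)=1$. Hence, for some $d$, the event $\mM=\{\|V\|^2\le d\}$ gives $t=E(J_+J_-\mid\mM)/E(J_+^2\mid\mM)\ne0$. Choose the outcome so that the interaction estimator is proportional to $J_--tJ_+$. Projection turns this into $J_-$, whose second moment under $\mM$ is strictly larger.

\section{Discussion}

In designs with crossed randomizations, we recommend splitting the covariate contrasts into strata before computing Mahalanobis distances. The resulting scheme still bounds the original distance, and it protects all Horvitz--Thompson contrasts at once. In a complete crossed $2^K$ design, using all the treatment contrasts achieves this automatically.

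Several questions remain open. We do not know whether the usual critical value is valid when three or more randomizations contribute comparable linear terms, a case that Theorem~\ref{thm:ci} covers only with the larger value $\kappa$. We have not constructed confidence intervals for nonnormal estimators. Finally, we fix the dimension of the imbalance and bound the allocation fractions from below, which excludes designs such as a single Latin square of growing order.

\bigskip
\begin{center}{\large\bf Supplementary Materials}\end{center}
The proofs follow the references.

\newpage
\renewcommand\thesection{S\arabic{section}}
\setcounter{section}{0}
\renewcommand\thelemma{S\arabic{lemma}}
\renewcommand\theequation{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}{\Large\bf Supplementary Material for ``Rerandomization in nested and crossed designs''}\end{center}

\section{Proofs}

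Below, $C$ is a constant that depends only on $(K,c,m,h)$ and may change from line to line. It does not depend on $C_0$, which is chosen last.

\subsection{Proof of Theorem~\ref{thm:dist}}

Call a centered random vector $X$ {\it regular} if $\|a^\T X\|_4\le C\|a\|$ for all $a$.

\begin{lemma}\label{lem:mom}
\textup{(i)} The nonzero eigenvalues of $\cov(\xi_k)$ lie in $[c,2]$. Consequently, the coefficients in \eqref{eq:strata} satisfy $\sum_S\|A_S\|^2\le c^{-K}\|F\|_2^2$.

\textup{(ii)} A vector that stacks any number of independent vectors, regular with a common constant, is regular. Each $\xi_k$ is regular.

\textup{(iii)} If $X_1,\ldots,X_K$ are independent and regular, and $P$ is a multi-affine polynomial with coefficient array $A$, then $\|P(X_1,\ldots,X_K)\|_4\le C\|A\|$.
\end{lemma}

\begin{proof}
(i) In a block with $n\ge2$ plots and fractions $p=(p_q)$, the indicators have covariance
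$$
\frac{n}{n-1}(I-n^{-1}11^\T)\otimes\{\textnormal{diag}(p)-pp^\T\}.
$$
If $1^\T a=0$, then $a^\T\{\textnormal{diag}(p)-pp^\T\}a=\min_\mu\sum_qp_q(a_q-\mu)^2$ lies between $c\|a\|^2$ and $\|a\|^2$. The vectors $e_i\otimes\epsilon_i$ have covariance $\textnormal{diag}(p)\otimes I$, and are uncorrelated with each other and with the indicators. This proves the first claim. The second follows because $\bigotimes_{k\in S}\xi_k$ has second moment matrix $\bigotimes_{k\in S}\cov(\xi_k)$.

(ii) Independent centered scalars satisfy
\begin{equation}\label{eq:four}
E\Big(\sum_jT_j\Big)^4\le3\Big(\sum_j\|T_j\|_4^2\Big)^2.
\end{equation}
This gives the first claim and reduces the second to one block. For each of the at most $1/c$ levels $q$, the sum $\sum_ia_{iq}(e_{iq}-p_q)$ is the centered total of a simple random sample. The expectation of a convex function of such a total is no larger than under sampling with replacement \citep[][Theorem 4]{Hoeffding1963}. Its fourth moment is therefore at most $4(\sum_ia_{iq}^2)^2$. For the coordinates $e_i\otimes\epsilon_i$, condition on the levels and use (II) and \eqref{eq:four}.

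(iii) It suffices to treat one multilinear term. For scalar $P=\sum_jX_{1j}P_j(X_2,\ldots)$, conditioning and Minkowski's inequality give
$$
\|P\|_4^2\le C\Big\|\sum_jP_j^2\Big\|_2\le C\sum_j\|P_j\|_4^2.
$$
Induction on the degree completes the scalar case. Minkowski's inequality extends it to vectors.
\end{proof}

\begin{lemma}\label{lem:couple}
Let $F$ be multi-affine with $EF=0$ and $\|F\|_2\le1$. Let $V$ be as in Definition~\ref{def:scheme}, with $\lambda(V)\le\lambda\le1$. There are independent centered normal vectors $\gamma_1,\ldots,\gamma_K$, a random vector $U$ independent of them, and statistics $\tF=\tF(U,\gamma)$ and $\tV=\tV(\gamma)$ such that:
\begin{itemize}
\item[\textup{(i)}] $\tF$ is multi-affine in $\gamma$ for each value of $U$, and $\tV_S$ is a multilinear function of $(\gamma_k)_{k\in S}$;
\item[\textup{(ii)}] $F$, $V$, $\tF$ and $\tV$ have fourth moments at most $C$;
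\item[\textup{(iii)}] under some coupling, $\|(F,V)-(\tF,\tV)\|_1\le C\lambda^{1/18}$.
\end{itemize}
If also $\lambda(F)\le\lambda$, one may take $(\tF,\tV)=(F(\zeta),V(\zeta))$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mom}(i), the coefficient arrays of $F$ and $V$ have norm at most $C$.

{\it Step 1: removing the dependence in large blocks.} Let $\nu=\lambda^{-1/3}$, and call a block large if it has $n>\nu$ plots. In such a block, draw independent levels with probabilities $(p_q)$, and let $e_i'$ be their indicators. From each level that has too many plots, remove a uniformly chosen surplus. Distribute the removed plots at random to fill the levels that have too few. Let $e_i$ be the resulting indicators.

The pairs $(e_i,e_i')$ are exchangeable and the $e_i$'s have the prescribed totals, so the $e_i$'s follow complete randomization. The difference $\Delta_i=e_i-e_i'$ has mean zero, and
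$$
E\|\Delta_i\|^2=n^{-1}\sum_qE\Big|\sum_je'_{jq}-np_q\Big|\le\sum_q(p_q/n)^{1/2}\le(c\nu)^{-1/2}.
$$
If $\sum_ia_i=0$, exchangeability gives
$$
E\Big(\sum_ia_i^\T\Delta_i\Big)^2=\sum_ia_i^\T E(\Delta_1\Delta_1^\T-\Delta_1\Delta_2^\T)a_i\le2E\|\Delta_1\|^2\sum_i\|a_i\|^2.
$$
For arbitrary $b_i$, conditioning on the levels gives
$$
E\Big\{\sum_ib_i^\T(\Delta_i\otimes\epsilon_i)\Big\}^2\le E\|\Delta_1\|^2\sum_i\|b_i\|^2.
$$

Carry this out independently in all large blocks. Define $\xi_k'$ like $\xi_k$, with $e_i'$ in place of $e_i$ in those blocks. The indicator coordinates of a vector in $\mR_k$ sum to zero over the plots of each block. Hence
$$
E\{a^\T(\xi_k-\xi_k')\}^2\le C\nu^{-1/2}\|a\|^2\qquad(a\in\mR_k).
$$
Replace $\xi_k$ by $\xi_k'$ for one $k$ at a time. The second moment matrix of a tensor product of independent vectors is the tensor product of their second moment matrices, and the rows of $A_S$ lie in $\bigotimes_{k\in S}\mR_k$. Therefore
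\begin{equation}\label{eq:step1}
\|(F,V)(\xi)-(F,V)(\xi')\|_2\le C\nu^{-1/4}=C\lambda^{1/12}.
\end{equation}

{\it Step 2: separating the influential pieces.} A {\it piece} is either a single plot of a large block or an entire block that is not large. The subvectors $\xi'_J$ of different pieces $J$ are independent and regular. Let $\Lambda_J(F)$ be the sum of the leverages on $F$ of the plots in $J$. A monomial involves at most $K$ pieces, so
$$
\sum_J\{\Lambda_J(F)+\Lambda_J(V)\}\le C,\qquad \Lambda_J(V)\le\nu\lambda=\lambda^{2/3}.
$$
Call $J$ heavy if $\Lambda_J(F)>\lambda^{1/3}$, and light otherwise. There are at most $C\lambda^{-1/3}$ heavy pieces. Let $V^0$ be the polynomial obtained from $V$ by setting their coordinates to zero. The deleted coefficients have sum of squares at most $C\lambda^{1/3}$, so Lemma~\ref{lem:mom}(iii) gives
\begin{equation}\label{eq:step2}
\|V(\xi')-V^0(\xi')\|_2\le C\lambda^{1/6}.
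\end{equation}

{\it Step 3: replacing the light pieces.} One at a time, replace each light $\xi_J'$ by an independent centered normal vector $\gamma_J$ with the same covariance. Let $\gamma_k$ stack the normal vectors of randomization $k$, and let $U$ stack the heavy pieces. Let $(\tF,\tV)$ be the value of $(F,V^0)$ after all replacements. Then (i) holds. Every intermediate vector is regular, so (ii) holds by Lemma~\ref{lem:mom}(iii).

At the step for $J$, the statistic changes from $B+D\xi_J'$ to $B+D\gamma_J$, where $(B,D)$ is independent of $\xi_J'$ and $\gamma_J$. Put $\Lambda_J=\Lambda_J(F)+\Lambda_J(V)\le2\lambda^{1/3}$. By Lemma~\ref{lem:mom}(iii), both $\|D\xi_J'\|_4$ and $\|D\gamma_J\|_4$ are at most $C\Lambda_J^{1/2}$.

Let $f$ have third derivatives bounded by $b$, and expand it around $B$. The terms of order at most two have equal expectations before and after the step. Summing the remainders gives
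$$
\big|Ef\{F(\xi'),V^0(\xi')\}-Ef(\tF,\tV)\big|\le Cb\sum_{J\text{ light}}\Lambda_J^{3/2}\le Cb\lambda^{1/6}.
$$
Convolving a $1$-Lipschitz function with $\mathcal N(0,t^2I)$ changes it by at most $Ct$ and gives $b\le C/t^2$. With $t=\lambda^{1/18}$, the difference above is thus at most $C\lambda^{1/18}$ for every $1$-Lipschitz $f$. Together with \eqref{eq:step1}, \eqref{eq:step2} and Kantorovich--Rubinstein duality, this proves (iii).

If $\lambda(F)\le\lambda$, no piece is heavy, and $(\tF,\tV)=(F(\gamma),V(\gamma))$. These depend on $\gamma_k$ only through its orthogonal projection on $\mR_k$. The projection has the law of $\zeta_k$ once the indicator coordinates of each large block are multiplied by $\{n/(n-1)\}^{1/2}$. This rescaling changes $(\tF,\tV)$ by at most $C/\nu$ in $\|\cdot\|_2$, which proves the last claim.
\end{proof}

The next lemma carries the coupling through the acceptance event.

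\begin{lemma}\label{lem:transfer}
In Lemma~\ref{lem:couple}, suppose that $\delta(\lambda)\le1$, and let $\tM=\{\tV\in\mC\}$. If $C_0$ is large enough, then $\pr(\mM)$ and $\pr(\tM)$ are at least $\rho^{Km}/C$, and for every $\ell\in\mL$,
$$
|E\ell(F)-E\ell(\tF)|+\big|E\{\ell(F)\mid\mM\}-E\{\ell(\tF)\mid\tM\}\big|\le\delta(\lambda).
$$
\end{lemma}

\begin{proof}
Let $|v|_\mC=\inf\{t>0:v\in t\mC\}$. This is a seminorm with $\mC=\{v:|v|_\mC\le1\}$ and $|v|_\mC\le\|v\|/\rho$. By convexity and sign invariance, multiplying the subvectors $v_S$ by numbers in $[-1,1]$ does not increase $|v|_\mC$. Let $\Psi(t)=\pr(|\tV|_\mC\le t)$. We claim that
\begin{equation}\label{eq:dilate}
\Psi(st)\le s^{Km}\Psi(t)\qquad(s\ge1,\ t>0).
\end{equation}
Since $\tV_S(\gamma/s)=s^{-|S|}\tV_S(\gamma)$, we have $|\tV(\gamma/s)|_\mC\le|\tV(\gamma)|_\mC/s$. Thus $\Psi(st)\le\pr\{|\tV(\gamma/s)|_\mC\le t\}$. Given its other arguments, $\tV$ depends on $\gamma_k$ through a centered normal vector of rank at most $m$. Dividing that vector by $s$ gives a law whose density with respect to the original law is at most $s^m$. Replacing $\gamma_k/s$ by $\gamma_k$ for $k=1,\ldots,K$ proves \eqref{eq:dilate}.

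Markov's inequality gives $\Psi(C/\rho)\ge1/2$. By \eqref{eq:dilate}, $\pr(\tM)=\Psi(1)\ge\rho^{Km}/C$. The same inequality gives $\Psi(1+t)-\Psi(1-t)\le2Kmt$ for $0<t<1$.

Put $\eta=\rho^{-1/4}\lambda^{1/72}$, so that $\eta\le\rho^{2Km}/C_0$, and take $t=\eta^2$. If exactly one of $\mM$ and $\tM$ occurs, then either $\|V-\tV\|>\rho t$ or $1-t<|\tV|_\mC\le1+t$. Hence
$$
\pr(\mM\,\triangle\,\tM)\le C\lambda^{1/18}/(\rho t)+2Kmt\le C\eta^2.
$$
For $C_0$ large, this implies $\pr(\mM)\ge\pr(\tM)/2$.

We may assume that $\ell(0)=0$, so that $\|\ell(\tF)\|_2\le C$. By the Cauchy--Schwarz and H\"older inequalities,
$$
E|\ell(F)-\ell(\tF)|\le C\|F-\tF\|_2\le C\|F-\tF\|_1^{1/3}\|F-\tF\|_4^{2/3}\le C\lambda^{1/54}\le C\eta.
$$
Also $E\{|\ell(\tF)|\,\mI(\mM\,\triangle\,\tM)\}\le C\eta$. Therefore $E\{\ell(F)\mI(\mM)\}$ and $E\{\ell(\tF)\mI(\tM)\}$ differ by at most $C\eta$. Dividing by the two acceptance probabilities shows that the sum in the lemma is at most $C\eta\rho^{-2Km}\le\delta(\lambda)$.
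\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Apply Lemma~\ref{lem:transfer} with $(\tF,\tV)=(F(\zeta),V(\zeta))$, which the last claim of Lemma~\ref{lem:couple} permits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the following special case of \citet[][Theorem 1.1]{Harge2004}.

\begin{lemma}\label{lem:harge}
Let $\gamma$ be a centered normal vector, $\mathcal B$ a symmetric convex set, and $f$ a convex function with $E|f(\gamma)|<\infty$. Then $E\{f(\gamma)\mI(\gamma\in\mathcal B)\}\le Ef(\gamma)\,\pr(\gamma\in\mathcal B)$.
\end{lemma}

It extends to functions and sets that are convex only in each argument separately.

\begin{lemma}\label{lem:sep}
Let $\gamma_1,\ldots,\gamma_K$ be independent centered normal vectors. Let $f$ be continuous, of polynomial growth, and convex in each $\gamma_k$ when the other arguments are fixed. Let $\mathcal B$ be a closed set whose sections in each $\gamma_k$ are symmetric and convex. Then $E\{f(\gamma)\mI(\gamma\in\mathcal B)\}\le Ef(\gamma)\,\pr(\gamma\in\mathcal B)$.
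\end{lemma}

\begin{proof}
Let $f_k$ be $f$ with $\gamma_1,\ldots,\gamma_k$ integrated out, so that $f_0=f$ and $f_K=Ef(\gamma)$. Averaging preserves convexity, so $f_{k-1}$ is convex in $\gamma_k$. Given all $\gamma_j$ with $j\ne k$, its conditional mean is $f_k$, and the section of $\mathcal B$ is symmetric and convex. Applying Lemma~\ref{lem:harge} conditionally and taking expectations gives
$$
E\{f_{k-1}\,\mI(\gamma\in\mathcal B)\}\le E\{f_k\,\mI(\gamma\in\mathcal B)\}.
$$
Chain these inequalities over $k=1,\ldots,K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:couple} with $\lambda=\lambda(V)$, and let $\mathcal B=\{\gamma:\tV(\gamma)\in\mC\}$. Fix all arguments except $\gamma_k$. Then $\tV$ is affine in $\gamma_k$, so the section of $\mathcal B$ is convex. Replacing $\gamma_k$ by $-\gamma_k$ changes the sign of $\tV_S$ when $k\in S$ and leaves the other subvectors unchanged. The section is therefore symmetric.

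For each value of $U$, the function $\ell\{\tF(U,\gamma)\}$ is convex in each $\gamma_k$, because $\tF$ is multi-affine. The set $\mathcal B$ does not depend on $U$. Applying Lemma~\ref{lem:sep} given $U$ and averaging over $U$ yields $E\{\ell(\tF)\mid\tM\}\le E\ell(\tF)$. Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
(i) Use the spanning $g_S$'s as the basis of $\Gamma$. The vectors $g_S^\T\hat x$ lie in different strata and are uncorrelated. Hence $\textsc{M}_\Gamma=\sum_S\|V_S\|^2$, where $V_S$ standardizes $g_S^\T\hat x$. Definition~\ref{def:scheme} holds with $\rho=\min(1,d^{1/2})$.

(ii) Identify each contrast with its coordinates in the basis \eqref{eq:gS}, and let $P=(P_{TT'})$ be the orthogonal projection onto $\Gamma$. Since $\Gamma$ is not a coordinate subspace, $P_{SS'}\neq0$ for some $S\ne S'$. We take $g=g_{S\triangle S'}$.

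{\it Covariates and outcomes.} Fix $L$. For $l\le L$ and $T\neq\emptyset$, choose positive integers $j(l,T)$ that are all distinct, except that $j(l,S)=j(l,S')$. With the vectors \eqref{eq:cos}, define for cell $(i_1,\ldots,i_K)$ and every $z$
$$
x_l=\sum_{T\ne\emptyset}\ \prod_{k\in T}\{n_kp_k(0)p_k(1)\}^{1/2}u_{k,j(l,T)}(i_k),\qquad
Y(z)=\sum_{l=1}^L\ \prod_{k\in S\triangle S'}u_{k,j(l,S)}(i_k).
$$
The outcomes are bounded. The covariates become bounded after division by a common factor, which does not change $\textsc{M}_\Gamma$.

The contrast $g_T$ takes a difference in means along each $k\in T$ and an overall mean along each $k\notin T$. It therefore annihilates a product of centered vectors over any index set other than $T$. Thus
$$
R_{lT}:=g_T^\T\hat x_l=\prod_{k\in T}D_{k,j(l,T)},\qquad
F=L^{-1/2}\sum_{l=1}^LF_l,\qquad F_l=\prod_{k\in S\triangle S'}D_{k,j(l,S)}.
$$
The $R_{lT}$'s are uncorrelated with variance one. Writing $R_l=(R_{lT})_T$, we obtain $\textsc{M}_\Gamma=\sum_l\textsc{M}_l$ with $\textsc{M}_l=R_l^\T PR_l$. Each coefficient of $D_{kj}$ is $O(n_k^{-1/2})$, so the leverage is $O(1/\min_kn_k)$.

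{\it The limit for fixed $L$.} As $\min_kn_k\to\infty$, the $D_{kj}$'s become independent standard normal variables. We keep the same symbols for the limits. The pairs $(F_l,\textsc{M}_l)$ are then independent and identically distributed, with $EF_l=0$ and $EF_l^2=1$.

If $\{T,T'\}=\{S,S'\}$, the monomial $F_lR_{lT}R_{lT'}$ is a product of squares of distinct variables and has mean one. For every other pair, some variable appears to an odd power. Hence
$$
\cov(F_l,\textsc{M}_l)=2P_{SS'}\ne0.
$$
Let $\theta$ be the correlation of $F_l$ and $\textsc{M}_l$. It does not depend on $L$.

The sum $\sum_l\textsc{M}_l$ is a nonconstant polynomial in normal variables, so its distribution is continuous. Let $d$ be its $\alpha$ quantile. Then $\pr(\mM_\Gamma)\to\alpha$. By Lemma~\ref{lem:mom}, $F$ has bounded fourth moment. Its first two conditional moments therefore converge to those of $L^{-1/2}\sum_lF_l$ given $\sum_l\textsc{M}_l\le d$.

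{\it Choice of $L$.} As $L\to\infty$, the standardized sums of the $F_l$'s and the $\textsc{M}_l$'s converge to a bivariate normal vector with correlation $\theta$. The first sum has bounded fourth moment. The two conditional moments thus converge to those of $\theta X+(1-\theta^2)^{1/2}X'$ given $X\le z_\alpha$, where $X$ and $X'$ are independent standard normal variables. These are $-\theta\phi(z_\alpha)/\alpha$ and $1-\theta^2z_\alpha\phi(z_\alpha)/\alpha$. Since $z_\alpha<0$, any sufficiently large $L$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ci}}

We need a correlation inequality in which the level sets of the acceptance function need not be convex.

\begin{lemma}\label{lem:slab}
Let $X$ and $Y$ be independent centered normal variables, and let $r>0$ satisfy $b=\pr(|X+Y|>r)\le1/2$. If $f:[0,\infty)^2\to[0,1]$ is nonincreasing in each argument, then
$$
E\{f(|X|,|Y|)\,\mI(|X+Y|>r)\}\le b\,Ef(|X|,|Y|).
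$$
\end{lemma}

\begin{proof}
We use the inequality of \citet{Harris1960}: two bounded functions of independent variables that are nondecreasing in each argument have nonnegative covariance. If $X$ or $Y$ is zero, it proves the lemma directly. Assume that both variances are positive.

Write $x=|X|$ and $y=|Y|$. Given $(x,y)$, the event $|X+Y|>r$ has probability
$$
\chi(x,y)=\tfrac12\mI(x+y>r)+\tfrac12\mI(|x-y|>r).
$$
We have $E\chi=b$, and $1-f$ is a mixture of indicators of increasing sets. It therefore suffices to prove
\begin{equation}\label{eq:upset}
E[(\chi-b)\,\mI\{(x,y)\in\mathcal U\}]\ge0
\end{equation}
for every increasing set $\mathcal U\subset[0,\infty)^2$.

{\it Quadrants.} Suppose first that $\mathcal U=\{x>x_0,\ y>y_0\}$ with $x_0,y_0\ge0$. For $t\ge0$, let
$$
\mu(t)=E\{\chi(t,y)\mid y>y_0\}=\pr(|t+Y|>r\mid|Y|>y_0).
$$
If $t\ge r-y_0$, then $\mu(t)\ge1/2\ge b$. If $t<r-y_0$, then $|t+Y|>r$ implies $|Y|>y_0$. On this range $\mu(t)=\pr(|t+Y|>r)/\pr(|Y|>y_0)$, which is nondecreasing in $t$. Hence $\{t:\mu(t)<b\}$ is either empty or an interval that starts at zero. Moreover,
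$$
E\mu(x)=\pr(|X+Y|>r\mid|Y|>y_0)\ge b,
$$
because $\pr(|X+s|>r)$ increases with $|s|$.

If $\mu\ge b$ on $(x_0,\infty)$, then \eqref{eq:upset} is immediate. Otherwise $\mu<b$ on $[0,x_0]$, and $E[\{\mu(x)-b\}\mI(x>x_0)]\ge E\mu(x)-b\ge0$. This proves \eqref{eq:upset} for quadrants.

{\it General increasing sets.} Let $\mathcal S=[0,r]^2$. Outside $\mathcal S$, we have $\chi\ge1/2\ge b$. On $\mathcal S$, the function $\chi=\frac12\mI(x+y>r)$ is nondecreasing and at most $1/2$. If $\mathcal U$ does not meet $\mathcal S$, then \eqref{eq:upset} is clear. Otherwise $(r,r)\in\mathcal U$, and we set
$$
x_0=\inf\{t:(t,r)\in\mathcal U\},\qquad y_0=\inf\{t:(r,t)\in\mathcal U\},\qquad \mathcal Q=\{x>x_0,\ y>y_0\}.
$$
Because $\mathcal U$ is increasing, $\mathcal U\cap\mathcal S\subset\mathcal Q$ up to a null set, and $\mathcal Q\setminus\mathcal S\subset\mathcal U$.

By the first inclusion, $\chi\ge b$ almost surely on $\mathcal U\setminus\mathcal Q$. It thus suffices to prove \eqref{eq:upset} for $\mathcal U\cap\mathcal Q$. By the second inclusion, $\mathcal D=\mathcal Q\setminus\mathcal U$ is a decreasing subset of the rectangle $\mathcal Q\cap\mathcal S$. If $\mathcal D$ is null, the quadrant case applies. Otherwise,
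$$
E(\chi\mid\mathcal D)\le E(\chi\mid\mathcal Q\cap\mathcal S)\le E(\chi\mid\mathcal Q).
$$
The first inequality is Harris's inequality on the rectangle, where $x$ and $y$ remain independent. The second holds because $\chi\le1/2$ on $\mathcal S$ and $\chi\ge1/2$ off $\mathcal S$. Removing $\mathcal D$ from $\mathcal Q$ therefore cannot lower the conditional mean of $\chi$. We conclude that $E(\chi\mid\mathcal U\cap\mathcal Q)\ge E(\chi\mid\mathcal Q)\ge b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
By Lemma~\ref{lem:transfer}, $\pr(\mM)$ is bounded away from zero. The property of $\hat\sigma$ in Condition~\ref{cond:wald} therefore also holds given $\mM$.

(i) Apply Theorem~\ref{thm:main} to $\ell(u)=\max(|u|-z,0)$. Since $F\rs\mathcal N(0,1)$ and $EF^2=1$, we have $E\ell(F)\to2\phi(z)-\beta z=\beta(\kappa-z)$. For $z<t<\kappa$, Markov's inequality gives
$$
\limsup\pr(|\hat\tau-\tau|>\kappa\hat\sigma\mid\mM)\le\limsup\pr(|F|>t\mid\mM)\le\beta\,\frac{\kappa-z}{t-z}.
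$$
Let $t$ increase to $\kappa$.

(ii) Let $F^\circ$ be the sum of the components named in (a) or (b), evaluated at $\zeta$, and let $\tM=\{V(\zeta)\in\mC\}$. The components of $F(\zeta)$ have the same variances as those of $F$, so $\|F(\zeta)-F^\circ\|_2\to0$. Fix $t$ with $z_{3/4}<t<z$. Theorem~\ref{thm:dist}, applied to a Lipschitz approximation of an indicator, gives
$$
\pr(|\hat\tau-\tau|>z\hat\sigma\mid\mM)\le\pr(|F^\circ|>t\mid\tM)+o(1).
$$
We show that the right side is at most $2\{1-\Phi(t)\}+o(1)$. Letting $t$ increase to $z$ then finishes the proof.

Fix all $\zeta_j$ with $j\ne k$. As in the proof of Theorem~\ref{thm:main}, $\tM$ is then a symmetric convex set in $\zeta_k$. Marginals of log-concave functions are log-concave \citep{Prekopa1973}. The probability of this set, given that a linear functional of $\zeta_k$ equals $s$, is therefore even and log-concave in $s$, and so is nonincreasing in $|s|$.

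In case (a), $F^\circ=X+Y$, where $X$ is linear in $\zeta_1$ and $Y$ is linear in $\zeta_2$. Apply the preceding paragraph with $k=1$ and with $k=2$, and average over the remaining variables. This shows that $\pr(\tM\mid X,Y)$ is a nonincreasing function of $|X|$ and of $|Y|$. Since $\var(X+Y)\le1$, we have $\pr(|X+Y|>t)\le2\{1-\Phi(t)\}<1/2$. Lemma~\ref{lem:slab} gives the required bound.

In case (b), $F^\circ$ is linear in $\zeta_1$. Given the other arguments it is $\mathcal N(0,v)$, for a random $v$. By Theorem~\ref{thm:dist}, $F^\circ\rs\mathcal N(0,1)$. Thus $E\exp(-s^2v/2)\to\exp(-s^2/2)$ for all $s$, and $v\to1$ in probability. Given $(\zeta_j)_{j\ne1}$, the monotonicity above shows that the events $\tM$ and $\{|F^\circ|>t\}$ have nonpositive correlation. Hence
$$
\pr(|F^\circ|>t,\ \tM)\le E[2\{1-\Phi(tv^{-1/2})\}\mI(\tM)]=2\{1-\Phi(t)\}\pr(\tM)+o(1).
$$
Dividing by $\pr(\tM)$, which is bounded away from zero, gives the required bound.
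\end{proof}

\subsection{Proof of Theorem~\ref{thm:adj}}

\begin{proof}[Proof of Theorem~\ref{thm:adj}]
Let $T$ be a scalar multi-affine statistic with mean $\mu$ and standard deviation $s$. Theorem~\ref{thm:main}, with $\ell(u)=\pm u$ and $\ell(u)=u^2$, gives
\begin{equation}\label{eq:second}
E(T^2\mid\mM)\le\mu^2+2\delta|\mu|s+(1+\delta)s^2\le(1+\delta)^2ET^2.
\end{equation}
Let $H\in\mathcal H$. Since $H_S$ and $V_S$ involve disjoint sets of randomizations, $F-H^\T V$ is multi-affine. On $\mM$ we have $|H^\T V|\le d^{1/2}\|H\|$. The triangle inequality gives
$$
E(F^2\mid\mM)^{1/2}\le E\{(F-H^\T V)^2\mid\mM\}^{1/2}+d^{1/2}E(\|H\|^2\mid\mM)^{1/2}.
$$
Apply \eqref{eq:second} to $F-H^\T V$ and to each coordinate of $H$. This proves the first inequality. The constant choice $H=\cov(V,F)$ gives the second.
\end{proof}

\end{document}
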